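\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Hm}{\widetilde{H}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\ca}{\mathcal{C}_1}
\newcommand{\cb}{\mathcal{C}_2}
\newcommand{\lperm}{l_{\mathrm{perm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{An Elementary Error Analysis of Likelihood-Based\\ Spectral Clustering for Directed Graphs}
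\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods can cluster a directed graph once its edge directions are encoded in a Hermitian matrix. Zhang, Dong and Cucuringu derived such a matrix from the likelihood of a two-community directed stochastic block model and bounded the misclustering error of the resulting algorithm. Their proof draws on matrix perturbation theory, the matrix Bernstein inequality and a stability lemma for $k$-means. We prove the same bound, with no loss in the constants, from one count of closed walks and one chain of distance inequalities. The argument takes about a page and needs nothing deeper than the spectral theorem and Markov's inequality. We also make precise how the output clusters are to be named in the bound. Requiring different names costs at most a constant factor for communities of comparable size, but can make the bound false when one community is very small.
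\end{abstract}

\section{Introduction}

Community structure in a directed network may show in the density of the edges, in their orientation, or in both. A Hermitian matrix can hold the two kinds of information in its real and imaginary parts, and its eigenvectors can then be used for clustering \cite{CLSZ}. Zhang, Dong and Cucuringu \cite{ZDC} showed that the likelihood of the directed stochastic block model (DSBM) determines how the two parts should be weighted. Their main result \cite[Theorem~2]{ZDC} bounds the error of approximate $k$-means on the top eigenvector of the weighted matrix.

The proof in \cite{ZDC} imports five results: the Davis--Kahan theorem, Weyl's inequality, a comparison of two distances between subspaces, the $k$-means lemma of \cite{LR}, and the matrix Bernstein inequality. The last of these is usually derived from Lieb's concavity theorem \cite{Tropp}. These tools are designed for general eigenspaces and general sums of random matrices. The problem at hand has one eigenvector, two clusters and independent entries, and we use these features to give a short proof that imports none of the five. Our contributions are as follows.

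\begin{enumerate}
\item[] \textit{The likelihood, one pair at a time (Section~\ref{sec:mle}).} Each entry of the Hermitian matrix is a combination of three log-probabilities. This gives the likelihood formula \cite[Theorem~1]{ZDC} in a few lines.

\item[] \textit{A self-contained proof of the error bound (Section~\ref{sec:analysis}).} The noise is controlled by a count of closed walks that records only which steps reach a new vertex. The errors are counted by pairing each misclustered vertex with a correctly clustered one. This second step is efficient enough to pay for the crudeness of the first, so Theorem~\ref{thm:main} keeps the constants of \cite{ZDC}.

\item[] \textit{The naming of the clusters (Section~\ref{sec:error}).} The statement in \cite{ZDC} leaves open how clusters are matched to communities. We prove it for all community sizes when each cluster is named after its majority, and deduce the version with permuted labels for communities of comparable size. Proposition~\ref{prop:small} shows that the latter version fails without a restriction on the sizes.
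\end{enumerate}

\textbf{Related work.}
The closest work is \cite{ZDC}, to which the estimator and both theorems are due. Its analysis follows the scheme of concentration, perturbation and rounding developed in \cite{RCY,LR,ZA}. We also pass through the spectral norm of the noise, and the devices we use are classical. Bounding a norm by closed walks is the method of F\"uredi and Koml\'os \cite{FK}, and it is well known that a rough count loses a logarithmic factor \cite[Section~2.3]{Tao}. Inequality \eqref{eq:angle} below is the one-vector case of the bounds in \cite{DK,VL,YWS}, and we obtain it by the usual residual argument \cite{Parlett}. The view of the $k$-means cost as a distance to a subspace appears in \cite{BZD,Meila}, and the triangle inequality is applied to approximate solutions in \cite{LR,ZA}. Our contribution is to show that the most basic forms of these devices already yield the whole theorem.

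Other substitutes for matrix Bernstein are available, but they take more work. They use symmetrization and a matrix Khintchine inequality \cite{TroppElem}, nets and discrepancy estimates \cite{LR}, or a Gaussian comparison \cite{BvH}. The last two also save a logarithm. For undirected models, much longer analyses give sharp error rates \cite{AYZ,Zhou}, which we do not pursue.

\section{Preliminaries}

We consider directed graphs on $N\ge3$ vertices, with $A_{uv}=1$ if there is an edge from $u$ to $v$ and $A_{uv}=0$ otherwise. The identity and all-one matrices are $I$ and $J$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\dist$ is Euclidean distance. The \emph{top} eigenvalue of a Hermitian matrix is the largest one, signs included. Logarithms are natural, and
\[
\KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
This is positive for $p\neq q$, by strict concavity of the logarithm. Appendix~\ref{app:notation} collects the notation.

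\subsection{Directed Stochastic Block Model}

In the DSBM$(n_1,n_2,p,q,\eta)$, a fixed labelling $\sigma\in\{1,2\}^N$ divides the vertices into communities $\ca,\cb$ of sizes $n_1,n_2\geq1$. We put $\nmin=\min\{n_1,n_2\}$ and $\pmax=\max\{p,q\}$. There are no loops, and each pair of vertices independently receives at most one edge. A pair inside a community is joined with probability $p$, in a uniformly random direction. A pair across the communities is joined with probability $q$, and the edge then points from $\ca$ to $\cb$ with probability $1-\eta$.

We take $p,q\in(0,1)$ and $\eta\in(0,1/2]$, so that the weights below are finite. We exclude the case where both $p=q$ and $\eta=1/2$, in which all the weights vanish.

\section{Methodology: MLE on DSBMs}
\label{sec:mle}

The matrix introduced in \cite{ZDC} is
\begin{equation}\label{eq:H}
\Hm=w_r(A+A^T)+i\,w_i(A-A^T)+w_c(J-I),
\end{equation}
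with weights
\[
w_r=\log\frac{p^2(1-q)^2}{4\eta(1-\eta)q^2(1-p)^2},\qquad
w_i=\log\frac{1-\eta}{\eta},\qquad
w_c=2\log\frac{1-p}{1-q}.
\]
We write $w=\sqrt{w_r^2+w_i^2}$. The following theorem explains these weights. It is proved in Appendix~\ref{app:mle} and is not needed for the error bound.

\begin{theorem}[MLE on DSBMs {\cite[Theorem~1]{ZDC}}]\label{thm:mle}
Encode a labelling $\tau\in\{1,2\}^N$ by the vector $\bx$ with $\bx_u=i$ if $\tau_u=1$ and $\bx_u=1$ if $\tau_u=2$. Then $\bx^*\Hm\bx-4\log\prob(A\mid\tau)$ does not depend on $\tau$. Hence the maximum likelihood estimates (MLE) are the maximizers of $\bx^*\Hm\bx$ over $\{1,i\}^N$.
\end{theorem}

\section{Spectral relaxation: Algorithm and error analysis}
\label{sec:analysis}

\subsection{Spectral relaxation and clustering algorithm}

The estimator SC-MLE of \cite{ZDC} has two steps.

\textbf{Relaxation step.} Choose a unit vector $\hv\in\C^N$ that maximizes $\hv^*\Hm\hv$. This is a top eigenvector of $\Hm$.

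\textbf{Projection step.} Regard the entries of $\hv$ as points in the plane, and let $\hs\in\{1,2\}^N$ be a $(1+\epsilon)$-approximate $2$-means clustering of them. For a labelling $\tau$, let $W_\tau\subseteq\C^N$ be the subspace of vectors that are constant on each class of $\tau$. The $2$-means cost of $\tau$ is $\dist(\hv,W_\tau)^2$, so in particular
\begin{equation}\label{eq:approx}
\dist(\hv,W_{\hs})^2\le(1+\epsilon)\dist(\hv,W_\sigma)^2 .
\end{equation}
We use no other property of $\hs$.

\subsection{Error analysis}
\label{sec:error}

The unit top eigenvector $\bv$ of $\E[\Hm]$ takes one value $c_1$ on $\ca$ and another value $c_2$ on $\cb$. A clustering that is cheap for $\hv$ is also cheap for the nearby vector $\bv$, and a clustering that mixes the communities is expensive for $\bv$. Appendix~\ref{app:proofs} turns this into a proof with three parts.
\begin{itemize}
\item \textbf{Population matrix:} the spectrum of $\E[\Hm]$ is read off a $2\times2$ matrix (Lemma~\ref{lem:pop}).
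\item \textbf{Counting pairs:} the number of errors is bounded in terms of $\|\Hm-\E[\Hm]\|$ (Lemma~\ref{lem:pairs}).
\item \textbf{Counting walks:} this norm is bounded by a moment calculation (Lemma~\ref{lem:walks}).
\end{itemize}

The mean of $\Hm_{uv}$ is $a=w_rp+w_c$ for distinct $u,v$ in one community, and $b=w_rq+w_c+i\,w_i(1-2\eta)q$ for $u\in\ca$, $v\in\cb$. As in \cite{ZDC}, the bound is expressed through\footnote{This is the $\Delta$ computed in the appendix of \cite{ZDC}. The lemma statement there misprints the term $w_rq$ of $b$ as $w_r$.}
\[
d=|c_1-c_2|,\qquad
\Delta=\tfrac12\sqrt{(n_1-n_2)^2a^2+4n_1n_2|b|^2}.
\]

The error is the Hamming distance between $\sigma$ and $\hs$, which makes sense only after the output clusters have been named. The proof in \cite{ZDC} counts the vertices whose cluster centre lies at least $d/2$ from their own population value. This amounts to naming each cluster separately, and the two names may coincide. Accordingly, we define
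\[
l(\sigma,\hs)=\min_{\pi:\{1,2\}\to\{1,2\}}\ \#\{u:\ \sigma_u\ne\pi(\hs_u)\},
\]
so that each cluster is named after its majority. We write $\lperm$ for the minimum over permutations $\pi$ only.

\begin{theorem}[Error bound of SC-MLE {\cite[Theorem~2]{ZDC}}]\label{thm:main}
Let the graph be drawn from the DSBM$(n_1,n_2,p,q,\eta)$, and set
\[
C=2w\Big(1+\frac{\log N}{N\pmax}\Big),\qquad \epsilon_0=\log4-1>\tfrac13 .
\]
With probability at least $1-N^{-\epsilon_0}$, every output $\hs$ of SC-MLE satisfies
\begin{equation}\label{eq:main}
\frac{l(\sigma,\hs)}{N}\le\frac{64(2+\epsilon)\,C^2\,\pmax\log N}{d^2\Delta^2}.
\end{equation}
On the same event, \eqref{eq:main} holds for $\lperm$ if $n_1=n_2$ or if its right side is less than $\nmin/N$. In all cases it holds for $\lperm$ after its right side is multiplied by $N/(2\nmin)$.
\end{theorem}

Under the hypothesis $N\pmax=\Omega(\log N)$ of \cite{ZDC} we have $C=\Theta(w)$. The constant $C$ of that paper has a factor larger than $2$ where ours has $2$, so \eqref{eq:main} implies the inequality stated there. If $\nmin=\Omega(N)$, the extra factor for $\lperm$ can be absorbed into $C=\Theta(w)$. In the symmetric model we recover the upper bound of \cite[Corollary~1]{ZDC}.

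\begin{corollary}\label{cor:sym}
In the DSBM$(N/2,N/2,p,p,\eta)$, write $w_r/w_i+i(1-2\eta)=\rho e^{i\theta}$ in polar form and put $L=\rho\sin(\theta/2)$. If $Np=\Omega(\log N)$ and $\epsilon$ is fixed, then with probability at least $1-N^{-\epsilon_0}$,
\[
\frac{\lperm(\sigma,\hs)}{N}=O\Big(\frac{\log N}{NpL^2}\Big).
\]
\end{corollary}

For arbitrary community sizes, $l$ cannot be replaced by $\lperm$ in \eqref{eq:main}, whatever $C=O(w)$ is used. The reason is that $k$-means may prefer to split a large community, an effect observed in experiments in \cite{VBR}.

\begin{proposition}\label{prop:small}
In the DSBM$(1,N-1,\frac12,\frac12,\frac14)$, let $\hs$ be an optimal $2$-means clustering of $\hv$, so that $\epsilon=0$. The right side of \eqref{eq:main} is $O(\log N/N)$, but $\lperm(\sigma,\hs)\ge\sqrt N-1$ with probability tending to one.
\end{proposition}

\section{Discussion}

The guarantee for SC-MLE follows from elementary counting and Euclidean geometry. The count of walks can be so rough because \eqref{eq:main} allows a factor $\log N$. Removing that factor would require a finer norm estimate, such as those of \cite{LR,BvH}. Lemma~\ref{lem:pairs} is deterministic and can be combined with any such estimate.

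Like the original theorem, our result concerns two communities and the matrix built from the true $p,q,\eta$. It does not cover the iterative algorithm of \cite{ZDC}, which estimates these parameters from the graph.

\appendix

\section{Summary of notation}
\label{app:notation}

\begin{center}
\begin{tabular}{cl}
\toprule
Notation & Meaning\\
\midrule
$\sigma,\ \hs$ & True and estimated labellings\\
$W_\tau$ & Vectors that are constant on each class of the labelling $\tau$\\
$a,\ b$ & Mean entries of $\Hm$ within a community and from $\ca$ to $\cb$\\
$P,\ R$ & Signal $\E[\Hm]+aI$ and noise $\Hm-\E[\Hm]$\\
$\mu,\ \bv$ & Top eigenvalue and unit top eigenvector of $P$\\
$\lambda,\ \hv$ & Top eigenvalue and a unit top eigenvector of $P+R=\Hm+aI$\\
$c_1,\ c_2,\ d$ & Values of $\bv$ on $\ca$ and $\cb$, and their distance\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of MLE}
\label{app:mle}

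\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Fix $u<v$. Let $\ell_0,\ell_+,\ell_-$ be the log-probabilities of the observed $(A_{uv},A_{vu})$ when $\tau_u=\tau_v$, when $(\tau_u,\tau_v)=(1,2)$, and when $(\tau_u,\tau_v)=(2,1)$. There are three possible observations:
\[
\begin{array}{c|ccc|c}
(A_{uv},A_{vu}) & e^{\ell_0} & e^{\ell_+} & e^{\ell_-} & \Hm_{uv}\\ \hline
(0,0) & 1-p & 1-q & 1-q & w_c\\
(1,0) & p/2 & (1-\eta)q & \eta q & w_c+w_r+i\,w_i\\
(0,1) & p/2 & \eta q & (1-\eta)q & w_c+w_r-i\,w_i
\end{array}
\]
In every row, $\Hm_{uv}=(2\ell_0-\ell_+-\ell_-)+i(\ell_+-\ell_-)$. The three cases for $\tau$ give $\bar\bx_u\bx_v=1,-i,i$ respectively, so in each of them
\[
\Re(\bar\bx_u\Hm_{uv}\bx_v)=2\log\prob(A_{uv},A_{vu}\mid\tau)-\ell_+-\ell_- .
\]
Double this identity and sum over $u<v$.
\end{proof}

\section{Proofs in the error analysis}
\label{app:proofs}

\subsection{Proof overview}

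Put $P=\E[\Hm]+aI$ and $R=\Hm-\E[\Hm]$. Adding $aI$ changes no eigenvector, so $\bv$ and $\hv$ are top eigenvectors of $P$ and $P+R$. We state three lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}\label{lem:pop}
The top eigenvalue $\mu$ of $P$ exceeds each of the other $N-1$ eigenvalues by at least $\Delta>0$. Its eigenvector $\bv$ lies in $W_\sigma$, and $d>0$.
\end{lemma}

\begin{lemma}\label{lem:pairs}
Every $\hs$ that satisfies \eqref{eq:approx} has $l(\sigma,\hs)\,d^2\Delta^2\le16(2+\epsilon)\|R\|^2$.
\end{lemma}

\begin{lemma}\label{lem:walks}
Let $X$ be a random $N\times N$ Hermitian matrix with zero diagonal. Suppose that its entries above the diagonal are independent, with $\E X_{uv}=0$, $|X_{uv}|\le1$ and $\E|X_{uv}|^2\le\nu/N$. Then for $1\le t\le\nu$,
\[
\prob\big(\|X\|^2>16\nu t\big)\le N4^{-t}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

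For $u\neq v$, the variable $\Hm_{uv}-w_c$ has modulus $w$ if $u$ and $v$ are joined, and is zero otherwise. Hence $|R_{uv}|\le2w$ and $\E|R_{uv}|^2\le w^2\pmax$. Apply Lemma~\ref{lem:walks} with
\[
X=\frac{R}{2w},\qquad t=\log N,\qquad
\nu=\frac{(N\pmax+\log N)^2}{4N\pmax}\ge\max\Big\{\frac{N\pmax}4,\ \log N\Big\}.
\]
Except with probability at most $N4^{-\log N}=N^{-\epsilon_0}$, it gives
\begin{equation}\label{eq:noise}
\|R\|^2\le64w^2\nu\log N=4C^2N\pmax\log N .
\end{equation}
Lemma~\ref{lem:pairs} now yields \eqref{eq:main}. The claims about $\lperm$ follow from $l=\min\{\lperm,\nmin\}$ and $\lperm\le N/2$.\qed

For any $\kappa\geq1$, we may use $\kappa t$ and $\kappa\nu$ in place of $t$ and $\nu$. This multiplies $C$ by $\kappa$ and lowers the failure probability to $N^{1-\kappa\log4}$.

\subsection{The population matrix}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
The matrix $P$ is constant on its four blocks. It therefore vanishes on $W_\sigma^\perp$, and it acts on the two values of a vector in $W_\sigma$ by
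\[
\begin{pmatrix}n_1a&n_2b\\ n_1\bar b&n_2a\end{pmatrix},
\qquad\text{whose eigenvalues are }\ \frac{Na}2\pm\Delta .
\]
Substituting the weights gives
\[
a=p\log\frac1{4\eta(1-\eta)}+2\KL(p\|q)\ge0 .
\]
So $\mu=Na/2+\Delta$ exceeds both $Na/2-\Delta$ and $0$ by at least $\Delta$.

It remains to check that $\Delta$ and $d$ are nonzero. If $\eta<1/2$ then $\Im b>0$, and if $\eta=1/2$ then $b=-2\KL(q\|p)<0$. Thus $b\notin[0,\infty)$. It follows that $\Delta>0$ and $\mu>n_1a$, and then the eigenvector equation
\begin{equation}\label{eq:row}
(\mu-n_1a)\,c_1=n_2b\,c_2
\end{equation}
rules out $c_1=c_2$.
\end{proof}

\subsection{Counting pairs}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let $s=\sqrt{1-|\hv^*\bv|^2}$, the distance from either of $\bv,\hv$ to the complex line through the other. Let $\lambda$ be the top eigenvalue of $P+R$. Then $|\mu-\lambda|\le\|R\|$, because $\mu$ and $\lambda$ are the maxima on the unit sphere of two functions that differ by at most $\|R\|$. The matrix $\mu I-P$ annihilates $\bv$ and its other eigenvalues are at least $\Delta$, so
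\begin{equation}\label{eq:angle}
\Delta s\le\|(\mu I-P)\hv\|=\|(\mu-\lambda)\hv+R\hv\|\le2\|R\| .
\end{equation}
The line through $\bv$ lies in $W_\sigma$, so \eqref{eq:approx} gives $\dist(\hv,W_{\hs})\le\sqrt{1+\epsilon}\,s$. The same bound holds for the multiple $(\hv^*\bv)\hv$, which is at distance $s$ from $\bv$. Hence $\dist(\bv,W_{\hs})\le(1+\sqrt{1+\epsilon})\,s$.

Within each cluster of $\hs$, pair the vertices of the minority community with distinct vertices of the majority community, breaking ties arbitrarily. This makes $l(\sigma,\hs)$ disjoint pairs. On each pair, $\bv$ takes the values $c_1$ and $c_2$, while a vector of $W_{\hs}$ takes a single value $z$. Since $|z-c_1|^2+|z-c_2|^2\ge d^2/2$, we conclude that
\[
\frac{d^2}2\,l(\sigma,\hs)\le\dist(\bv,W_{\hs})^2\le2(2+\epsilon)s^2\le\frac{8(2+\epsilon)\|R\|^2}{\Delta^2}.\qedhere
\]
\end{proof}

\subsection{Counting walks}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
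Let $k=\lfloor t\rfloor$. We have
\[
\E\|X\|^{2k}\le\E\tr X^{2k}=\sum\E\big[X_{u_0u_1}X_{u_1u_2}\cdots X_{u_{2k-1}u_0}\big],
\]
where the sum is over the closed walks of length $2k$ in the complete graph. A term vanishes unless each undirected edge of its walk is traversed at least twice, so we keep only such walks. Call a step \emph{new} if it reaches a vertex not visited before. If a walk has $j$ new steps, then these use $j$ distinct edges. Hence $j\le k$, and by independence the term has modulus at most $(\nu/N)^j$.

The first step is new and the last is not, so there are at most $4^{k-1}$ choices for the set of times of the new steps. Fix one, of size $j\le k$. The starting vertex and each new step can be chosen in at most $N$ ways. Every other step can be chosen in at most $k$ ways, since it moves to one of at most $k+1$ visited vertices and cannot stay in place. These walks therefore contribute at most
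\[
N^{j+1}\,k^{2k-j}\,(\nu/N)^j=N\nu^jk^{2k-j}\le N(\nu k)^k,
\]
because $j\le k\le\nu$. By Markov's inequality,
\[
\prob\big(\|X\|^2>16\nu t\big)\le\frac{4^{k-1}N(\nu k)^k}{(16\nu k)^k}=N4^{-k-1}\le N4^{-t}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:sym}}

Here $w_c=0$, $b=p\,w_i\rho e^{i\theta}$ and $\mu-n_1a=\Delta=N|b|/2$. By \eqref{eq:row}, $c_1=e^{i\theta}c_2$, and both values have modulus $N^{-1/2}$. Thus $d^2=4\sin^2(\theta/2)/N$ and $d^2\Delta^2=Np^2w_i^2L^2$. Also $0\le w_r\le w_i$, so $C=O(w_i)$. Substitute these in Theorem~\ref{thm:main}.\qed

\section{A community with one vertex}

This appendix plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
All estimates on random quantities below hold with probability tending to one. Let $\ca=\{1\}$ and $\be=N^{-1/2}(1,\dots,1)^T$. We have
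\[
a=w_r/2>0,\qquad b=a+i\,w_i/4,\qquad \Delta=Na/2+O(1),\qquad \mu=Na+O(1).
\]
By \eqref{eq:row}, $c_1/c_2\to b/a\ne1$. Hence $d=\Theta(N^{-1/2})$, which gives the first claim. It also follows that $\|\bv-\be\|=O(N^{-1/2})$ for a suitable phase of $\bv$. By \eqref{eq:noise} and \eqref{eq:angle}, we can then choose the phase of $\hv$ so that $\|\hv-\be\|=O(\sqrt{\log N/N})$.

Put $F=R+(P-aJ)$ and $\by=F\be$. The matrix $P-aJ$ has bounded entries and is supported on the first row and column. So $\|F\|=O(\sqrt{N\log N})$ and $\|F\hv-\by\|=O(\log N)$. Now $F\hv=\lambda\hv-aJ\hv$, where $\lambda\geq\mu-\|R\|>0$ and $J\hv$ is a constant vector. Optimal clusterings are unchanged by scaling and translation, so $\hs$ is optimal for $F\hv$. Writing $Q_\tau$ for the orthogonal projection onto $W_\tau$, we conclude that $\hs$ maximizes $\|Q_\tau\by\|$ over $\tau$ up to an error $O(\log N)$.

\emph{Labellings with a small class.} By Hoeffding's inequality, every entry of $R\be$ is $O(\sqrt{\log N})$. Thus $|\by_1|=(w_i/4+o(1))\sqrt N$ and $\max_{u\neq1}|\by_u|=O(\sqrt{\log N})$. The sum $\sum_u\by_u$ has mean zero and variance $O(N)$, so it is $O(\sqrt{N\log N})$. If $\tau$ has a class $S$ with $|S|\le\sqrt N$, it follows that
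\[
\|Q_\tau\by\|^2\le\sum_{u\in S}|\by_u|^2+\frac{\big|\sum_{u\notin S}\by_u\big|^2}{N-|S|}\le\Big(\frac{w_i^2}{16}+o(1)\Big)N .
\]

\emph{A better labelling.} Let $\tau$ record the signs of $\Im\by_u$. Taking the inner product with the vector of these signs gives $\|Q_\tau\by\|\ge Z/\sqrt N$, where $Z=\sum_u|\Im\by_u|$. For $u\neq1$, the variables $\Im\by_u=w_iN^{-1/2}\sum_v(A_{uv}-A_{vu})$ are identically distributed, have bounded second moments, and are asymptotically normal with mean zero and variance $w_i^2/2$. So $\E Z=(w_i/\sqrt\pi+o(1))N$. Changing one pair of vertices alters $Z$ by $O(N^{-1/2})$, so $Z$ has variance $O(N)$ by the Efron--Stein inequality. Therefore
\[
\|Q_\tau\by\|^2\ge\Big(\frac{w_i^2}{\pi}-o(1)\Big)N .
\]

Since $1/\pi>1/16$, both classes of $\hs$ have more than $\sqrt N$ vertices. Whichever of them is named $\ca$ contains at least $\sqrt N-1$ vertices of $\cb$.
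\end{proof}

\end{document}
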